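# Hiding versus Lying: Mechanisms for Strategically Reticent Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *strategically reticent* bidder, as introduced by Wu, Badanidiyuru and Xu, can misreport his type and conceal his data, but cannot falsify the data. Running a classic truthful mechanism on expected values is incentive and information compatible (IIC) for such bidders. We ask the converse question: does knowing that the data is genuine let the auctioneer guarantee anything that she could not guarantee against liars? We study prior-free mechanisms with finitely many outcomes. Each value is an unbounded scalar type times a rate, which depends on the bidder's own independent state and vanishes in one state. Our completeness theorems and lower bounds for IIC assume that transfers stay bounded when values do.

For deterministic mechanisms the answer is no: every closed worst-case guarantee met by an IIC mechanism is met by a classic truthful one. For fractional allocations the answer is yes. We give a meta mechanism that captures all convex guarantees, and use it to schedule divisible jobs on $n$ unrelated machines within a factor $2$ of the optimal makespan. The factor $2$ is optimal as $n\to\infty$. When machines can lie, the optimal factor is known to be $(n+1)/2$.

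## 1 Introduction

An ad platform collects two things from each advertiser: a bid per conversion, and data from which it estimates conversion rates. The bid is easy to distort. The data is hard to fabricate but easy to withhold or coarsen. Wu, Badanidiyuru and Xu [16] model such advertisers as strategically reticent bidders. They call a mechanism IIC if each bidder does best by bidding truthfully and disclosing everything. Their *Expected Meta Mechanism* obtains IIC by feeding expected values to a classic incentive compatible (IC) mechanism.

That construction makes no use of the fact that data cannot be forged, since its base mechanism resists forgery too. With many outcomes this looks wasteful. A misreporting bidder can lie about a whole vector of values, and multi-dimensional mechanism design has many impossibility theorems. A reticent bidder can lie about one number only, and single-parameter mechanism design is far more permissive. On which side of this divide does reticence fall? The following example shows that the two incentive notions do differ.

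**Example 1.1 (The Same Value from Another Slot).** An advertiser has value $t$ per conversion, and his data predicts conversion rates $c_1,c_2$ in two slots. At a price $p$, the platform offers him $(c_1+c_2)/2$ expected conversions. It delivers them by showing his ad in the better slot with probability $(c_1+c_2)/(2\max\{c_1,c_2\})$. His utility $\max\{0,\,t(c_1+c_2)/2-p\}$ is convex in the rates, so concealment never helps him. Forgery would help. With true rates $(1,0)$, claiming $(1,0.98)$ raises his chance of the first slot from $0.5$ to $0.99$ at the same price.

### 1.1 Our Contributions

All results are for the prior-free model of Section 2, and the negative results for IIC assume bounded transfers. That assumption is automatic under individual rationality (IR) and nonnegative payments, as required in [16].

We first show that the Expected Meta Mechanism is complete among deterministic mechanisms. Whatever closed guarantee a deterministic IIC mechanism meets, a deterministic IC mechanism meets as well (Theorem 4.1). Worst-case impossibility theorems for misreporting bidders therefore carry over to bidders who can lie about only one number.

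We then allow lotteries and fractional allocations. We introduce the *Radial Meta Mechanism* and prove it complete for convex guarantees (Theorem 5.2). It constrains only the value delivered to each bidder, and leaves the auctioneer free to choose how to deliver it.

Finally, we measure this freedom on makespan minimization for $n$ unrelated machines. The table gives the best ratio, in the worst case over the number of jobs. The middle column is new.

| Jobs | Public data | Reticent bidders | Misreporting bidders |
|---|---|---|---|
| Indivisible, deterministic | $1$ | $n$ (Corollary 4.4) | $n$ [9, 14] |
| Indivisible, lotteries | $1$ | $\Omega(\sqrt n/\log n)$ (Proposition 6.4) | $\Theta(n)$ [1, 15] |
| Divisible | $1$ | between $2-o(1)$ and $2$ (Theorems 5.4, 6.1) | $(n+1)/2$ [1, 8, 15] |

A lump sum makes the $2$-approximation IR on any bounded range of types. If jobs may be processed redundantly, we get ratio $2+\varepsilon$ with IR for all types (Proposition 5.6).

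### 1.2 Discussions on Related Works

The closest work is [16], from which we take the behavior model and the link between disclosure and convex utility, which rests on Blackwell's theorem [6]. That paper transforms classic single-item mechanisms into IIC ones. We study the opposite direction, for any finite set of outcomes. Bergemann et al. [5] also separate preferences from information, but allow both to be misreported and let transfers depend on data observed later.

Mechanism design with verifiable information goes back to Green and Laffont [12]; see also [4]. Theorem 4.1 is closest in spirit to results showing that ruling out large lies does not help on convex domains [2, 7, 11]. There, small lies remain available in every direction. A reticent bidder cannot lie about his data at all, and the analogous equivalence fails for lotteries. Nisan and Ronen [14] obtain optimal schedules by observing actual execution times, which our auctioneer cannot do. Deliberate waste as an incentive tool, which our scheduling mechanism uses, appears for instance in [10].

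For misreporting machines, Nisan and Ronen [14] gave ratio $n$, and Christodoulou, Koutsoupias and Kovács [9] proved it optimal for deterministic mechanisms. The fractional ratio $(n+1)/2$ of [8] was recently proved optimal by Anastasiadis et al. [1] and by Wang, Xu and Zhang [15]. Our lower bounds borrow two standard devices from this literature, both used in [9]: jobs that only two machines can afford, and a costless job whose cost is raised later. Our payments are those of Myerson [13] and Archer and Tardos [3], applied along rays.

## 2 A Model of Multi-Outcome Auctions with Reticent Bidders

### 2.1 Values, Behavior and Guarantees

**Basic setup.** There are $n$ bidders and a finite set $A$ of outcomes. Bidder $i$ has a type $t_i\in(0,\infty)$ and a state. The state either lies in a finite set $\Theta_i$ or is *null*, and states are independent across bidders. Each outcome $a$ has a public rate vector $c_i^a\in\mathbb R^{\Theta_i}$. The bidder's value for $a$ is $t_ic_i^a(\theta)$ in state $\theta$ and $0$ in the null state. In an ad auction, the null state is a user who never converts.

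We write a belief as a vector $s_i\in\mathbb R_+^{\Theta_i}$ with $|s_i|_1\le1$, the missing mass being on the null state. For a lottery $x\in\Delta(A)$ let $c_i^x=\sum_ax_ac_i^a$. The expected value of $x$ is $w_i\cdot c_i^x$, where
$$w_i=t_is_i\in W_i:=\mathbb R_+^{\Theta_i}$$
is the *scaled belief*. Let $W_i^\circ$ be the interior of $W_i$. The bidder's valuation is $v_i=(w_i\cdot c_i^a)_{a\in A}$, and $V_i$ is the cone of all such valuations.

**Bidder behavior.** Bidder $i$'s data is an *experiment* $\tau_i$, a finitely supported distribution over beliefs. He chooses a bid $b_i$ and commits to a garbling $\lambda_i$, that is, an experiment of which $\tau_i$ is a mean-preserving spread. The auctioneer sees $b_i$ and a belief $s_i\sim\lambda_i$. A mechanism $\mathcal M=(x,p)$ maps these reports to a lottery and to payments, and utility is value minus payment. It is *deterministic* if $x$ is always a single outcome.

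**Definition 2.1 (IIC [16]).** A mechanism is IIC if, for all types and experiments, each bidder maximizes his expected utility by choosing $b_i=t_i$ and $\lambda_i=\tau_i$ when the others do so. It is IR if truthful utility is nonnegative at every realized report.

A classic mechanism instead takes valuations $v_i\in V_i$ as input. It is IC if reporting the true valuation is a dominant strategy.

**Definition 2.2 (Bounded Transfers).** A mechanism has bounded transfers if its payments are bounded on every set of reports whose scaled beliefs are bounded.

**Definition 2.3 (Guarantee).** A guarantee is a closed set $\Gamma$ of triples $(v,x,p)$, consisting of a valuation profile, a lottery and a payment vector. It is *convex* if its section at each $v$ is convex. A mechanism *meets* $\Gamma$ if every truthful report profile produces a triple in $\Gamma$.

Examples of convex guarantees are IR, nonnegative payments, approximate welfare, and any intersection of these.

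### 2.2 An Illustrative Example: Procuring Work from Unrelated Machines

The auctioneer has $m$ jobs, and the bidders are $n\ge2$ machines. A machine's type is its time per unit of work. Its state is a vector in $\mathbb R_+^m$ listing how much work each job would take on it. The null state is the zero vector, and we assume the unit vectors are among the states, as with state space $\{0,1\}^m$.

Let $d_i=t_i\,\mathbb E_{\theta\sim s_i}[\theta]\in\mathbb R_+^m$ be machine $i$'s row of expected processing times. A schedule gives it shares $x_i\in[0,1]^m$, with $\sum_ix_{ij}=1$ for each job $j$. Its *load* is $d_i\cdot x_i$, and its value is minus its load. The *makespan* is the largest load.

- With **indivisible** jobs, we compare the makespan, averaged over the mechanism's lottery, with the best integral makespan.
- With **divisible** jobs, a lottery is carried out as the fractional schedule given by its marginals. We compare with the best fractional makespan $\mathrm{OPT}(d)$.

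In both cases "ratio at most $K$" is a convex guarantee. We say that *redundant work* is allowed if an outcome may give a job to several machines, so that only $\sum_ix_{ij}\ge1$ is required.

### 2.3 Additional Remarks on the Modeling

Three features of the model matter. First, IIC is required for all experiments, and hence for all priors. Second, as in [16], the bid is not chosen as a function of the concealed data. Third, types are unbounded, which our negative results use.

If the data were public, ratio $1$ would be implementable by the argument of [3]. Choose the lexicographically first optimal schedule. Suppose raising $t_i$ changed it from $x$ to a schedule $x'$ with more work on $i$. After the raise, $i$ is not a bottleneck of $x$, so the makespan of $x$ has not changed. Both schedules are then optimal at both types, contradicting the tie-breaking. Work is thus monotone in $t_i$, which suffices for truthfulness.

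## 3 The Basics of IIC Mechanisms

Fix a bidder and the reports of the others, and drop both from the notation. Let $u(t,s)=ts\cdot c^{x(t,s)}-p(t,s)$ be his truthful utility.

**Lemma 3.1.** *A mechanism is IIC if and only if, for every bidder and all reports of the others,*

- **(T)** $u(t',s)\ge u(t,s)+(t'-t)\,s\cdot c^{x(t,s)}$ *for all $t,t',s$;*
- **(C)** *$u(t,\cdot)$ is convex for every $t$.*

*Proof.* Condition (T) says that type $t'$ does not gain by bidding $t$ at belief $s$. For necessity, give the others point-mass experiments. A point-mass experiment for the bidder yields (T). Comparing a two-point experiment with silence yields (C). Conversely, by (T) the deviation $(b,\lambda)$ earns at most $\mathbb E_{s\sim\lambda}u(t,s)$. By (C) and Jensen's inequality this is at most $\mathbb E_{s\sim\tau}u(t,s)$. ∎

Both completeness theorems examine a mechanism where conversions are very rare and very valuable. It need not converge there, so we use a *generalized limit* $\operatorname{Lim}$. This is a linear functional on functions bounded near $0^+$ that lies between $\liminf$ and $\limsup$. Two standard kinds exist: limits along an ultrafilter, and *dilation-invariant* limits, for which $\operatorname{Lim}_\epsilon f(z\epsilon)=\operatorname{Lim}_\epsilon f(\epsilon)$ for all $z>0$. The latter are Banach limits in the variable $\log(1/\epsilon)$.

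Let $\mathcal M$ have bounded transfers, and fix $\xi\in W_i^\circ$. To *zoom in on bidder $i$*, define for all reports of the others
$$\mathcal M^0(w)=\operatorname{Lim}_\epsilon\mathcal M(1/\epsilon,\epsilon w)\quad(w\in W_i^\circ),\qquad \mathcal M'(w)=\operatorname{Lim}_\delta\mathcal M^0(w+\delta\xi)\quad(w\in W_i).$$
The new mechanism answers $i$'s report $(t,s)$ with $\mathcal M'(ts)$. Write $x^0$ for the lottery of $\mathcal M^0$, and $U^0(w)=\operatorname{Lim}_\epsilon u(1/\epsilon,\epsilon w)$ for $i$'s utility in it.

**Lemma 3.2.** *Let $\mathcal M$ have bounded transfers and meet $\Gamma$.*

*(a) $\mathcal M'$ has bounded transfers. It meets $\Gamma$ if $\Gamma$ is convex or the limits are ultrafilter limits. Ultrafilter limits also preserve determinism.*

*(b) Consider a weak linear inequality, with fixed coefficients, among the outputs $(x,p)$ at finitely many reports of the others. If it holds in $\mathcal M$ for every report of $i$, then it does so in $\mathcal M'$.*

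*(c) Suppose (T) and (C) hold for $i$. Suppose also that $\operatorname{Lim}$ is dilation invariant, or that $U^0$ is an ordinary limit. Then $U^0$ is convex and*
$$U^0(zw)\ge U^0(w)+(z-1)\,w\cdot c^{x^0(w)}\qquad\text{for all }z>0.\tag{R}$$

*Proof.* For $\delta\le1$, the reports used have bounded scaled beliefs whenever $w$ is bounded. An ultrafilter limit is a cluster point, and any generalized limit lies in the closed convex hull of the cluster points. Since $\Gamma$ is closed and $A$ is finite, (a) follows. Part (b) and the convexity of $U^0$ hold because $\operatorname{Lim}$ is linear and monotone. Finally, (T) gives
$$u(z/\epsilon,\epsilon w)\ge u(1/\epsilon,\epsilon w)+(z-1)\,w\cdot c^{x(1/\epsilon,\epsilon w)}.$$
The left side is $u(1/\epsilon',\epsilon'zw)$ with $\epsilon'=\epsilon/z$. Under either hypothesis its limit is $U^0(zw)$. ∎

By (b), zooming in on one bidder preserves the incentive constraints of all others. We may therefore treat the bidders one at a time.

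## 4 The Expected Meta Mechanism Revisited

The Expected Meta Mechanism over a classic mechanism runs it on the valuations induced by the reports. If the classic mechanism is IC, the result is IIC [16], and it meets the same guarantees. We prove the converse for deterministic mechanisms.

**Theorem 4.1.** *If a deterministic IIC mechanism with bounded transfers meets a guarantee $\Gamma$, then some deterministic IC mechanism on $V_1\times\dots\times V_n$ meets $\Gamma$.*

The proof rests on two lemmas. The first shows that utilities converge under zooming. The second shows that the limit is a menu of prices.

**Lemma 4.2.** *Suppose a deterministic mechanism satisfies (T) and (C) for a bidder. For each $w\in W^\circ$, the function $\chi(\epsilon)=u(1/\epsilon,\epsilon w)$ is convex on $(0,1/|w|_1)$.*

*Proof.* Let $\psi(t,\epsilon)=u(t,\epsilon w)$ and $q(t,\epsilon)=w\cdot c^{x(t,\epsilon w)}$. The function $q$ takes finitely many values. By (T), $\epsilon q(t,\epsilon)$ is a subgradient of $\psi(\cdot,\epsilon)$ at $t$. So $\psi(\cdot,\epsilon)$ is convex, has finitely many linear pieces, and is Lipschitz uniformly in $\epsilon$. By (C), $\psi(t,\cdot)$ is convex and thus continuous. Hence $\chi$ is continuous.

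Fix $\epsilon_0$. Choose a linear piece of $\psi(\cdot,\epsilon_0)$ whose closure contains $1/\epsilon_0$, and an interval $[t-\eta,t+\eta]$ inside it. Let its slope be $\epsilon_0q_0$. The number $\epsilon q(t,\epsilon)$ lies between the difference quotients of $\psi(\cdot,\epsilon)$ on $[t-\eta,t]$ and on $[t,t+\eta]$. Both tend to $\epsilon_0q_0$ as $\epsilon\to\epsilon_0$. By finiteness, $q(t,\epsilon)=q_0$ near $\epsilon_0$. There, (T) gives
$$\chi(\epsilon)\ge\psi(t,\epsilon)+(1-t\epsilon)q_0,$$
with equality at $\epsilon_0$. The right side is convex in $\epsilon$. So $\chi$ has a local supporting line at every point.

Suppose $\chi$ exceeded one of its chords, and take the leftmost point where the excess is largest. A local supporting line there forces the excess to be locally constant. This contradicts the choice of the point. ∎

Call $w$ *generic* if $w\cdot c^a\ne w\cdot c^b$ whenever $c^a\ne c^b$.

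**Lemma 4.3.** *Let $U^0$ be convex on $W^\circ$ and satisfy (R) for a deterministic rule $x^0$. At every generic point $w$ where $U^0$ is differentiable, $\nabla U^0(w)=c^{x^0(w)}$.*

*Proof.* For $w'\in W^\circ$ and $0<\eta<1$, (R) gives
$$\frac{U^0(w')-U^0((1-\eta)w')}{\eta}\le w'\cdot c^{x^0(w')}\le\frac{U^0((1+\eta)w')-U^0(w')}{\eta}.$$
Let $c=c^{x^0(w)}$. Taking $w'=w$ shows $w\cdot c=w\cdot\nabla U^0(w)$. Letting $w'\to w$ and then $\eta\to0$ shows that $w'\cdot c^{x^0(w')}\to w\cdot c$. As $w$ is generic and $A$ is finite, $c^{x^0(w')}=c$ for all $w'$ near $w$.

Let $f(w')=U^0(w')-w'\cdot c$. For $w'$ near $w$, (R) reads $f(zw')\ge f(w')$. Applying it in both directions gives $f(zw')=f(w')$ for $z$ near $1$ and $w'$ near $w$. In particular $y=\nabla f(w)$ satisfies $y\cdot w=0$. Fix such a $z>1$. By convexity, for all $w'$ near $w$,
$$f(w')=f(zw')\ge f(w)+y\cdot(zw'-w)=f(w)+zy\cdot(w'-w).$$
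Since $f$ is differentiable at $w$, this forces $zy=y$. So $y=0$. ∎

*Proof of Theorem 4.1.* Zoom in on a bidder using ultrafilter limits and a generic $\xi$. Fix the reports of the others. The function $\chi$ of Lemma 4.2 is convex and bounded, so it has an ordinary limit at $0$. By Lemma 3.2(c), $U^0$ is convex and satisfies (R). Define prices
$$\pi_a=\sup_{w\in W^\circ}\big(w\cdot c^a-U^0(w)\big)\in(-\infty,\infty].$$
At a generic point of differentiability, Lemma 4.3 shows that the supremum for $a=x^0(w)$ is attained at $w$. So the bidder pays $\pi_a$ there, and
$$U^0(w)=\max_{a\in A}\,(w\cdot c^a-\pi_a).\tag{1}$$
Such points are dense, so (1) holds on all of $W^\circ$ by continuity.

Now take any $w\in W$. Along the path $w+\delta\xi$, terms of (1) with distinct $c^a$ have distinct slopes in $\delta$. So for all small $\delta>0$, the point $w+\delta\xi$ is generic and $U^0$ is differentiable there. At these points the bidder gets a maximizer of (1) and pays its price. The same holds at $w$ after the ultrafilter limit in $\delta$. Thus $\mathcal M'$ gives him a favorite outcome from a menu that does not depend on his report. He cannot gain by reporting any other scaled belief.

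Repeat this for every bidder. By Lemma 3.2, the final mechanism is deterministic, meets $\Gamma$, and is IC in scaled beliefs. To define it on valuations, pick for each $v_i\in V_i$ one scaled belief that induces it. ∎

### 4.1 The Nisan–Ronen Bound for Reticent Machines

**Corollary 4.4.** *For indivisible jobs, the best ratio of deterministic IIC mechanisms with bounded transfers, in the worst case over $m$, is exactly $n$.*

*Proof.* No deterministic IC mechanism for $n$ unrelated machines has ratio below $n$ [9, Theorem 1]. Theorem 4.1 transfers this bound. The Expected Meta Mechanism over VCG has ratio $n$ [14]. ∎

## 5 The Radial Meta Mechanism

Lemma 4.3 needs a finite set of possible allocations. With lotteries, the gradient of a bidder's utility need not equal his allocation. It only has to give him the same value, as in Example 1.1. The next meta mechanism captures this.

> **Meta Mechanism 1: The Radial Meta Mechanism**
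>
> **Input:** reports $(b_i,s_i)$, a rule $x:\prod_iW_i\to\Delta(A)$, and rebates $\rho_i(w_{-i})$.
>
> 1. Set $w_i=b_is_i$ and choose $x(w)$.
> 2. Compute $U_i(w)=\int_0^1w_i\cdot c_i^{x(zw_i,w_{-i})}\,dz$.
> 3. Charge bidder $i$ the amount $w_i\cdot c_i^{x(w)}-U_i(w)-\rho_i(w_{-i})$.

**Definition 5.1 (Radially Proper Rule).** A rule $x$ is radially proper if, for all $i$ and $w$, the integrand in step 2 is nondecreasing in $z>0$ and $U_i(\cdot,w_{-i})$ is convex.

**Theorem 5.2.** *The Radial Meta Mechanism over a radially proper rule is IIC. Conversely, if an IIC mechanism with bounded transfers meets a convex guarantee $\Gamma$, then so does the Radial Meta Mechanism for some radially proper rule and some rebates.*

*Proof.* Truthful utility is $U_i+\rho_i$. The integrand in step 2 is monotone, so it is a subgradient of $z\mapsto U_i(zw_i,w_{-i})$. This gives (T), and convexity of $U_i$ gives (C).

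For the converse, zoom in on a bidder with dilation-invariant limits. By Lemma 3.2(c), $U^0$ is convex and satisfies (R). Write $\|w\|=\max_a|w\cdot c^a|$. By (R), $z\mapsto U^0(zw)$ is $\|w\|$-Lipschitz, so $\gamma(w)=\lim_{z\downarrow0}U^0(zw)$ exists.

The function $\gamma$ is convex on $W^\circ$, hence continuous, and it is constant on rays. So for $\eta>0$ and $0<\mu<1$,
$$\gamma(w+\eta w')\le(1-\mu)\,\gamma\Big(\frac{w}{1-\mu}\Big)+\mu\,\gamma\Big(\frac{\eta w'}{\mu}\Big)=(1-\mu)\gamma(w)+\mu\gamma(w').$$
Letting $\mu\to1$ and $\eta\to0$ gives $\gamma(w)\le\gamma(w')$. Thus $\gamma$ is a constant, and $|U^0(w)-\gamma|\le\|w\|$.

The bidder's utility in $\mathcal M'$ is $U'(w)=\operatorname{Lim}_\delta U^0(w+\delta\xi)$. It is convex. It satisfies (R) with the lottery of $\mathcal M'$, by dilation invariance in $\delta$. It also satisfies $|U'(w)-U'(0)|\le\|w\|$.

By Lemma 3.2(b), these properties, and dependence on his scaled belief alone, survive as we zoom in on the other bidders. In the final mechanism, (R) makes $w\cdot c^{x(zw)}$ a subgradient of $z\mapsto U'(zw)$. It is therefore nondecreasing in $z$, and its integral over $[0,1]$ is $U'(w)-U'(0)$. So the final rule is radially proper, with rebate $U'(0)$. The mechanism meets $\Gamma$ by Lemma 3.2(a). ∎

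**Corollary 5.3.** *If each delivered value $D_i(w)=w_i\cdot c_i^{x(w)}$ is convex in $w_i$, then $x$ is radially proper.*

*Proof.* The integrand is $D_i(zw_i,w_{-i})/z$. It is convex in $w_i$ for each $z$. It is nondecreasing in $z$ because $D_i(0,w_{-i})=0$. ∎

### 5.1 The Padded-Load Auction for Makespan Minimization

For scheduling, Corollary 5.3 asks only that each machine's load be concave in its own row. We therefore choose the loads first and find a schedule afterwards. Where a machine's load is more than needed, the schedule gives it jobs at which it is slow.

> **Mechanism 2: The Padded-Load Auction**
>
> 1. For each $i$, minimize over fractional schedules $y$ to get
> $$G_i(d)=\min_y\Big[d_i\cdot y_i+\max_{k\ne i}d_k\cdot y_k\Big].$$
> 2. Let $h(d)=\big(\sum_k1/|d_k|_1\big)^{-1}$, or $h(d)=0$ if some $d_k=0$.
> 3. Choose a schedule in which each machine $i$ has load exactly $L_i(d)=\min\{G_i(d),h(d)\}$.
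> 4. Use the payments of the Radial Meta Mechanism with constant rebates.

**Theorem 5.4.** *For divisible jobs and all $n\ge2$ and $m$, the Padded-Load Auction is well defined, is IIC, has bounded transfers, and has ratio at most $2$. Its schedule is computed by $n+1$ linear programs. For any $\bar t$, suitable rebates make it IR for all types at most $\bar t$.*

The main point is that step 3 is feasible. Let $P$ be the polytope of load vectors of fractional schedules.

**Lemma 5.5.** *If $\ell,\ell'\in P$ and $\ell\le L\le\ell'$ coordinatewise, then $L\in P$.*

*Proof.* The support function of $P$ is $\sigma(\mu)=\sum_j\max_i\mu_id_{ij}$. We check that $\mu\cdot L\le\sigma(\mu)$ for all $\mu\in\mathbb R^n$. If $\mu\le0$, then $\mu\cdot L\le\mu\cdot\ell\le\sigma(\mu)$. Otherwise each maximum is nonnegative, so replacing $\mu$ by its positive part $\mu^+$ does not change $\sigma$. Then $\mu\cdot L\le\mu^+\cdot\ell'\le\sigma(\mu^+)=\sigma(\mu)$. ∎

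*Proof of Theorem 5.4.* The objective in step 1 lies between the makespan of $y$ and twice that. So $\mathrm{OPT}\le G_i\le2\,\mathrm{OPT}$.

Giving each machine $k$ a share $h/|d_k|_1$ of every job makes all loads equal to $h$. If some $d_k=0$, giving it everything does the same. Hence $h\mathbf 1\in P$ and $\mathrm{OPT}\le h$. The vector $L$ thus lies between the loads of an optimal schedule and $h\mathbf 1$. By Lemma 5.5 it is attained by a schedule, which one more linear program finds. The makespan is at most $2\,\mathrm{OPT}$.

As a function of $d_i$, $G_i$ is a minimum of affine functions. The function $h$ is either zero or of the form $|d_i|_1/(1+\kappa|d_i|_1)$ with $\kappa>0$. So $L_i$ is concave in $d_i$, and hence in $w_i$. Corollary 5.3 and Theorem 5.2 give IIC.

Finally, $-|d_i|_1\le U_i\le0$. So transfers are bounded, and the rebate $\rho_i=\bar t\max_{\theta\in\Theta_i}|\theta|_1$ gives IR for $t_i\le\bar t$. ∎

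With redundant work, IR needs no bound on types, and a polynomial gap from misreporting bidders remains. We defer the proof to Appendix A.

**Proposition 5.6.** *Suppose jobs are divisible and redundant work is allowed. For every $\varepsilon>0$ there is an IIC and IR mechanism with bounded transfers and ratio at most $2+\varepsilon$. Every IC mechanism has ratio $\Omega(\sqrt{n/\log n})$ in the worst case over $m$.*

## 6 The Lower Bound — Why the Factor Is Two

**Theorem 6.1.** *For divisible jobs and some $m=O(n^{5/3})$, every IIC mechanism with bounded transfers has ratio at least $2-O(n^{-1/3}\log n)$. This holds even with redundant work and without IR.*

The idea is that a machine's load must grow out of its slow jobs, as in the Padded-Load Auction. That part of the load persists when the machine also gets a job that nobody else can do.

**Preparation.** Consider a mechanism with ratio $K$. Restrict to beliefs on the null state and the unit vectors, so that $w_i=d_i$. By Theorem 5.2 we may assume the rule is radially proper. Averaging it over permutations of the jobs preserves this property and the ratio. So we may also assume that its loads $L_i(d)$ do not depend on the order of the jobs.

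Let $F_i(d)=-U_i(d)=\int_0^1L_i(zd_i,d_{-i})\,dz/z$. We use three facts, suppressing $d_{-i}$.

- **(F1)** $F_i$ is concave and nonnegative on $\mathbb R_+^m$, and therefore nondecreasing.
- **(F2)** $F_i(zd_i)\le F_i(d_i)+(z-1)L_i(d_i)$ for $z\ge0$, by monotonicity of the integrand. In particular $L_i\le F_i$.
- **(F3)** If the optimum is at most $1$ and $D\ge\max\{1,|d_i|_1\}$, then $F_i(d_i)\le1+K\ln D$. Indeed, $L_i(zd_i)\le\min\{zD,K\}$ for $z\le1$.

**The instances.** There is one *hub* machine and $N=n-1$ *workers*. Fix integers $R,Q\ge1$, and let $H_e=N^3(1-1/N)^{-e}$. Independently and uniformly, draw $r_0,\dots,r_N$ from $\{0,\dots,R-1\}$ and *levels* $e_1,\dots,e_N$ from $\{1,\dots,Q\}$. Worker $k$ needs time $H_{e_k}$ for every job, except as listed below.

| Jobs | Number | Time on worker $k$ | Time on hub |
|---|---|---|---|
| Unit job of $k$ | $1$ | $1$ | $1/(2R)$ |
| Free jobs of $k$ | $r_k$ | $0$ | $1/(2R)$ |
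| Private job of $k$ | $1$ | $0$ | $N^3$ |
| Orphans | $r_0$ | $H_{e_k}$ | $1/(2R)$ |
| Fillers | the rest | $H_{e_k}$ | $0$ |

Fillers bring the total to $m=2N+(N+1)R$. These instances have the following property.

- **(F4)** If worker $i$'s row is replaced by any row with entry $\alpha$ on his private job, the optimum is at most $\max\{1,\alpha\}$.

To see this, give $i$ only his private job, and give each other worker his unit, free and private jobs. The hub takes the fillers and at most $2R-1$ other jobs.

Call a profile *admissible for $i$* if it arises from one of these instances by replacing $i$'s row with a row that is at most $1$ on his private job and at most $H_Q$ elsewhere.

**Lemma 6.2.** *If $K\le2$, then on profiles admissible for $i$,*
$$F_i\le(K-1+\eta)\ln H_Q+1+2\ln m,\qquad\text{where }\eta=\frac{3+2\ln(mH_Q)}{N}.$$

*Proof.* Fix $d_{-i}$. Let $\phi(\alpha,H)$ be $F_i$ at the row with $\alpha$ on $i$'s private job and $H$ elsewhere. By (F1) it suffices to bound $\phi(1,H_Q)$. Let $1\le H\le H_Q$.

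At $\alpha=N$, (F4) bounds all loads by $2N$. Each of the $N$ other machines needs at least $N^3$ for $i$'s private job, so together they process at most $2/N$ of it. Hence $\phi(N,H)\ge L_i\ge N-2$. Also $\phi(1,H)\le1+2\ln(mH_Q)$ by (F3). Concavity and monotonicity give
$$\partial_\alpha^+\phi(1,H)\ge\frac{\phi(N,H)-\phi(1,H)}{N}\ge1-\eta.$$

At $\alpha=1$ the load of $i$ is at most $K$. By (F2), it is at least the right derivative of $\phi$ in the direction $(1,H)$. Directional derivatives of a concave function are superadditive, so
$$K\ge\partial_\alpha^+\phi(1,H)+H\,\partial_H^+\phi(1,H).$$
Thus $\partial_H^+\phi(1,H)\le(K-1+\eta)/H$. Integrate from $1$ to $H_Q$, and use $\phi(1,1)\le1+2\ln m$ from (F3). ∎

**Lemma 6.3.** *If $F_i\le B$ on profiles admissible for $i$, then $\mathbb E[L_i]\le B\,(2/R+N/Q)$.*

*Proof.* Write $d_i=d^1+d^H$, where $d^1$ is the entry for $i$'s unit job and $d^H$ consists of the entries equal to $H_{e_i}$. We have
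$$\tfrac{N}{N+1}\,d_i=\tfrac1{N+1}(d_i-d^1)+\tfrac{N}{N+1}(d_i-d^H/N).$$
By (F2) with $z=N/(N+1)$, and then concavity,
$$L_i\le\big[F_i(d_i)-F_i(d_i-d^1)\big]+N\big[F_i(d_i)-F_i(d_i-d^H/N)\big].\tag{2}$$

The row $d_i-d^H/N$ is $i$'s row at level $e_i-1$. So the second bracket telescopes over $e_i$, and its mean is at most $B/Q$.

For the first bracket, fix all parameters except $r_0$ and $r_i$. Let $f(r,r')$ be $F_i$ when there are $r$ orphans, and $i$ has $r'$ free jobs and no unit job. Lowering $i$'s time on his unit job to $0$ turns it into a free job. Raising that time to $H_{e_i}$ turns it into an orphan. By (F1), the bracket is at most
$$f(r_0+1,r_i)-f(r_0,r_i+1),$$
and both terms lie in $[0,B]$. These differences telescope along each of the $2R-1$ diagonals on which $r_0+r_i$ is constant. So their mean is at most $(2R-1)B/R^2\le2B/R$. ∎

*Proof of Theorem 6.1.* Assume $K\le2$. The hub's load is at most $2$, so it processes a total of at most $4R$ of the $N$ unit jobs. Every worker needs time at least $1$ for a unit job. Hence the workers' loads sum to at least $N-4R$. With $B$ the bound of Lemma 6.2, Lemma 6.3 gives
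$$1-4R/N\le B\,(2/R+N/Q).$$
Take $R=\lceil N^{2/3}\rceil$ and $Q=\lceil N^{4/3}\rceil$. Then $\ln H_Q=N^{1/3}+O(\log N)$ and $\eta=O(N^{-2/3})$, so $B=(K-1)N^{1/3}+O(\log N)$. Also $2/R+N/Q\le N^{-1/3}(1+2N^{-1/3})$. Substituting gives $1\le K-1+O(N^{-1/3}\log N)$. ∎

Similar instances show that a constant ratio needs divisible jobs, and that randomization alone is not enough. The proof is in Appendix B.

**Proposition 6.4.** *For indivisible jobs and some $m=O(n^{3/2})$, every randomized IIC mechanism with bounded transfers has ratio $\Omega(\sqrt n/\log n)$.*

## 7 Conclusion

In our model, and with bounded transfers, a deterministic auctioneer gains no worst-case guarantee from knowing that data is genuine. An auctioneer who can split jobs gains a great deal: asymptotically, hiding costs a factor $2$ in makespan, while lying costs $(n+1)/2$.

Several questions remain open. Can ratio $2$ be combined with IR for all types without redundant work? Is the ratio for lotteries over indivisible jobs linear in $n$? How much of the gain survives if a bidder may tailor his bid to the data that he conceals?

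## A Proof of Proposition 5.6

**The mechanism.** We obtain ratio $2(1+\varepsilon)$ for any $\varepsilon\in(0,1]$, which suffices. Each machine may be excused from jobs at a fee of $\Lambda_i=(1+\max_{k\ne i,\,j}d_{kj})/\varepsilon$ per job. For $J\subseteq[m]$ let
$$L_i^J=\min\Big\{(1+\varepsilon)G_i,\ \sum_{j\notin J}d_{ij}\Big\},\qquad F_i^J=\int_0^1L_i^J(zd_i)\,\frac{dz}{z},\qquad F_i=\min_J\big(\Lambda_i|J|+F_i^J\big).$$
Let $J_i$ attain the last minimum. Give machine $i$ load $L_i=L_i^{J_i}$, and pay it $L_i+m\Lambda_i-F_i$.

Its utility is $m\Lambda_i-F_i$. This is nonnegative, as $J=[m]$ shows, and transfers are bounded. Each $L_i^J$ is concave in $d_i$ and vanishes at $0$. So each $F_i^J$ is concave, and so is $F_i$, which gives (C). As in Corollary 5.3, the integrand of $F_i^J$ is monotone, so
$$F_i(zd_i)\le\Lambda_i|J_i|+F_i^{J_i}(zd_i)\le F_i(d_i)+(z-1)L_i.$$
This is (T). All loads are at most $2(1+\varepsilon)\mathrm{OPT}$.

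It remains to realize these loads. If $j\in J_i$, optimality of $J_i$ gives $\Lambda_i\le F_i^{J_i\setminus\{j\}}-F_i^{J_i}\le d_{ij}$. So every entry of every other machine is less than $\varepsilon d_{ij}$. In particular at most one machine $i$ has $J_i\ne\emptyset$.

Take an optimal schedule without redundancy, and move that machine's shares of $J_i$ to any other machine. This adds at most $\varepsilon\,\mathrm{OPT}$ to the latter's load. Now each machine $k$ works only outside $J_k$ and has load at most $(1+\varepsilon)\mathrm{OPT}$, so its load is at most $L_k$. Raise its shares outside $J_k$ toward $1$ until the load equals $L_k$.

**The IC lower bound.** An IC rule is radially proper, and $x_i(d)$ is a supergradient of the function $F_i$ of Section 6. Averaging over job permutations preserves IC. Suppose the ratio is $K\le\sqrt N$, with $N$ large. Use the instances of Section 6 with $Q=1$ and $R=\lfloor N/(8K)\rfloor$. By (F3) and (F4), $F_i\le B=O(K\log N)$ on admissible profiles.

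Worker $i$'s share of his own unit job is at most the first bracket of (2), so its mean is at most $2B/R$. On the other hand, the hub processes at most $2KR\le N/4$ unit jobs. The workers together process at most $K/N^2$ of one another's unit jobs. So the average own share is at least $1/2$. Thus $R\le4B$, which gives $K=\Omega(\sqrt{N/\log N})$. ∎

## B Proof of Proposition 6.4

The guarantee is convex, and the schedule in (F4) is integral. So the preparation of Section 6 applies, with $L_i$ the expected load. Let $R=\lceil\sqrt N\rceil$ and $Q=NR$, and assume $K\le N/(8R)$.

Modify the instances in two ways, keeping $m$ fixed by adding fillers. Remove all private jobs. Make each worker *idle* independently with probability $1/2$, and *active* otherwise. An idle worker has no unit or free jobs, so his row is $H_{e_i}\mathbf 1$. With at most $2R-1$ orphans, the integral optimum is at most $1$.

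For $1\le k\le2R-1$, let $\mathbb E_k$ denote expectation with the number of orphans fixed at $k$. Let $\beta_i(k)=\mathbb E_k[F_i\mid i\text{ idle},\,e_i=Q]$. We claim that
$$\sum_i\beta_i(k)=O(NK\log N).\tag{3}$$
By (F2), $F_i(H_{e+1}\mathbf 1)\le F_i(H_e\mathbf 1)+L_i(H_e\mathbf 1)/(N-1)$. Summing over levels and using (F3) at level $1$,
$$\beta_i(k)\le O(K\log N)+\frac{2Q}{N-1}\,\mathbb E_k\big[L_i\mathbf 1_{i\text{ idle}}\big].\tag{4}$$

Consider an integral schedule with makespan $M$. An idle worker has load $0$ if $H_{e_i}>M$, and load at most $M/N$ if $H_{e_i}<M/(mN)$. The remaining levels lie in a window of at most $T=1+\lceil N\ln(mN)\rceil$ consecutive values. So the idle workers' loads sum to at most $M(1+Z)$, where $Z$ is the largest number of workers whose levels lie in one such window.

Split the levels into blocks of length $T$. A window meets at most two blocks. Each block count has mean at most $NT/Q$, and the variances of the counts sum to at most $N$. Hence $\mathbb E[Z]\le2(NT/Q+\sqrt N)=O(\sqrt N\log N)$. The number $Z$ depends only on the instance, and on each instance the mean of $M$ is at most $K$. Summing (4) over $i$ proves (3).

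Now let $i$ be active, and put $k=r_0+r_i+1$. Raising his row to $H_Q\mathbf 1$ gives the instance in which he is idle at level $Q$ and there are $k$ orphans. By (F1), its value of $F_i$ bounds every term in both telescoping sums of Lemma 6.3 on that diagonal. Each value of $k$ has probability at most $1/R$. So (2) gives
$$\mathbb E[L_i\mid i\text{ active}]\le\Big(\frac1{R^2}+\frac{N}{QR}\Big)\sum_k\beta_i(k)=\frac{2}{R^2}\sum_k\beta_i(k).$$
By (3), the expected total load of the active workers is $O(NK\log N/R)$.

There are $N/2$ unit jobs in expectation. The hub processes at most $2KR\le N/4$ of them, and the idle workers at most $K/N^2$. So the expected total load of the active workers is at least $N/4-1$. Therefore $K=\Omega(R/\log N)=\Omega(\sqrt n/\log n)$. ∎
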